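\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bad}{\boldsymbol{!}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Wo}{W_{\emptyset}}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{How many coin flips does keyless authentication need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and an adversary, Eve, transmit to Bob over a discrete memoryless multiple access channel. There is no key, and Eve knows the code and the message, so Alice's only secret is her private randomness. We ask how much of it she needs. Suppose that the channel is not overwritable, which is necessary for authentication. Suppose also that either each no-attack output law is an extreme point among the laws Eve can induce from the same input, or some output letter is possible under all inputs. We show that $b$ coin flips then give forging probability $2^{-b+o(b)}$ at every rate below the no-attack capacity, for all sufficiently long blocks. The number of flips depends on neither the block length nor the gap to capacity. The exponent is optimal whenever Eve can overwrite an input that she knows. When the channel adds the two inputs and noise modulo a prime, we find the capacity with one coin flip exactly. For forging probabilities in $[1/2,1)$ it is the smaller of the Shannon capacity and the growth exponent of tri-colored sum-free sets. On the noiseless binary channel this is $0.918\ldots$ bits, whereas a three-sided die gives the full bit at forging probability $2/3$.
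\end{abstract}

\section{Introduction}

This paper is about the private randomness that a sender spends on physical layer authentication. Alice sends a message to Bob while Eve transmits into the same discrete memoryless multiple access channel (DM-MAC). Bob must recover the message when Eve is silent, and must not accept a false one when she is active. There is no key, and Eve knows both the code and the message. Alice's coin flips are then the only part of the encoding hidden from Eve, and it is natural to ask how many are needed. Eve can always guess $b$ flips with probability $2^{-b}$. Our aim is to hold her to about this success probability while Alice communicates at the capacity of the unattacked channel.

Information-theoretic authentication with a shared key was developed by Simmons~\cite{Simmons}. The keyless model above is due to Graves, Yu and Spasojevic~\cite{GYS}. Their encoder passes each codeword through artificial noise, which consumes a number of random bits linear in the block length. They give a channel on which a deterministic encoder is useless, although arbitrarily faint artificial noise restores authentication. That example prompts our question.

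Kosut and Kliewer~\cite{KK} later showed that against an adversary who does not know the message, the capacity is zero if the channel is overwritable and is the no-attack capacity otherwise. Sangwan et al.~\cite{Sangwan} handled an adversary who knows the message by sending a short random key with such a code, and using the key to tag the message. Appending a randomized tag to an ordinary channel code is also how capacity is reached against myopic~\cite{Myopic} and causal~\cite{Causal} adversaries. None of these stochastic schemes has a budget on its randomness.

Closest to our question is the literature on algebraic manipulation detection (AMD) codes, introduced by Cramer et al.~\cite{AMD}. It treats the noiseless channel that adds Eve's input to Alice's. Cramer, Padr\'o and Xing~\cite{CPX} study the tag length at constant forging probability, which must grow as the logarithm of the message length. Paterson and Stinson~\cite{PS} prove the guessing bound for AMD codes and call the codes that meet it G-optimal. On this channel it is easy to see that tags cannot reach capacity with bounded randomness. Let a word consist of $k$ message bits and $t$ tag bits, and fix $r<k/t$ outcomes of the coins. Two messages have the same tags on all $r$ outcomes, and Eve turns one message into the other whenever one of these outcomes occurs. So the number of outcomes must be unbounded as the rate tends to one.

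We show that other codes avoid this cost. For two large classes of non-overwritable DM-MACs, $(1+o(1))\log(1/\epsilon)$ flips give forging probability $\epsilon$ at all rates below capacity. The first class contains the channels that are noiseless when Eve is silent, and the second contains the channels with positive transition probabilities. For additive channels modulo a prime we also find the threshold: three equally likely outcomes always allow capacity with forging probability $2/3$, and we determine exactly how much rate two outcomes lose. In particular this gives the best asymptotic rate of G-optimal AMD codes over $\F_2^n$ with two or three encodings per message.

The main construction combines two known ideas from other subjects. One is Behrend's sphere argument~\cite{Behrend}, in the manner of the protocols of Chandra, Furst and Lipton~\cite{CFL} and the induced matchings of Alon, Moitra and Sudakov~\cite{AMS}. The other is to send a sum of which each recipient lacks one term, as in the multi-phase broadcast scheme of Maddah-Ali and Tse~\cite{MAT} and in coded caching~\cite{MAN}. Here the role of the recipients is played by the possible outcomes of Alice's coins.

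\section{Notation}

Alphabets are finite and are written in script letters. Sequences are bold, and $P_{\bx}$, $P_{\bx,\by}$ denote their types and joint types. We write $[K]=\{1,\dots,K\}$ and $\delta_n=n^{-1/3}$. The symbol $\log$ is the binary logarithm, $h_2$ is the binary entropy function, and $e_s$ is the $s$-th unit vector of length $K$. Distances between distributions are $\ell_1$ distances. In the proofs, $o(1)$ refers to growing block length with all design parameters fixed, and is uniform over messages and attacks.

\section{Channel Model}\label{sec:model}

The DM-MAC is $W(y|x,v)$, where Alice chooses $x\in\mcf{X}$ and Eve chooses $v\in\mcf{V}$. The letter $\emptyset\in\mcf{V}$ stands for silence. We put $\Wo(y|x)=W(y|x,\emptyset)$, assume throughout that the capacity $C$ of $\Wo$ is positive, and fix an input distribution $P$ that achieves it.

Alice privately draws $S$ uniformly from $[K]$, so $b$ coin flips correspond to $K=2^b$. To send $m\in\mcf{M}$ she transmits $f(m,S)\in\mcf{X}^n$, where $f$ is deterministic. Eve knows $m$ and the code, but not $S$, and transmits any $\bv\in\mcf{V}^n$. Bob's decoder $\varphi$ outputs a message or the alarm $\bad$.

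Call $\bx\in\mcf{X}^n$ \emph{typical} if $P_{\bx}$ is within $\delta_n$ of $P$. Define
\begin{align*}
\Delta(\bx',\by)&=\sum_{x',y}\big|P_{\bx',\by}(x',y)-P(x')\Wo(y|x')\big|,\\
\bar\Delta(\bx',\bx,\bv)&=\sum_{x',y}\Big|\sum_{x,v}P_{\bx',\bx,\bv}(x',x,v)W(y|x,v)-P(x')\Wo(y|x')\Big|.
\end{align*}
We use two standard facts.

\emph{(F1)} If $\mathbf{Y}$ is the output for inputs $(\bx,\bv)$, then for every $\bx'$ Hoeffding's inequality gives
\[
\Pr\big\{|\Delta(\bx',\mathbf{Y})-\bar\Delta(\bx',\bx,\bv)|>\delta_n\big\}\le 2|\mcf{X}||\mcf{Y}|\exp\big(-2n^{1/3}/(|\mcf{X}||\mcf{Y}|)^2\big).
\]

\emph{(F2)} For $R<C$ there is a $\delta>0$ with the following property. Draw $O(2^{nR})$ pairwise independent words, each i.i.d.\ $P$, and send a given one of them over $\Wo$. With probability $1-o(1)$, the word sent is typical and has $\Delta\le2\delta_n$ with the output, while every other word has $\Delta>\delta$. This is the usual random coding argument~\cite{CK}.

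\section{Theorems and Definitions}

\begin{define}
The errors of a code $(f,\varphi)$ are
\[
\epsilon_1=\max_m\Pr\{\varphi(\mathbf{Y})\ne m\mid m,\emptyset^n\},\qquad
\epsilon_2=\max_{m,\bv}\Pr\{\varphi(\mathbf{Y})\notin\{m,\bad\}\mid m,\bv\},
\]
with probabilities taken over $S$ and the channel. The capacity $C_K(\epsilon)$ is the supremum of the $R$ for which there are codes of all large lengths $n$, with $K$ outcomes and at least $2^{nR}$ messages, such that $\epsilon_1\to0$ and $\limsup\epsilon_2\le\epsilon$.
\end{define}

The number $K$ stays fixed as $n$ grows and as $R$ approaches the supremum. Clearly $C_K(\epsilon)\le C$. Of the next three conditions, the first is from~\cite{KK} and the second from~\cite{Myopic}.

\begin{define}
Consider the equation
\begin{equation}\label{eq:ow}
\sum_vP_V(v)W(\cdot|x,v)=\Wo(\cdot|x').
\end{equation}
The channel is \emph{overwritable} if for each $x'$ some distribution $P_V$ satisfies~\eqref{eq:ow} for all $x$ at once. It is \emph{I-overwritable} if for each pair $(x,x')$ some $P_V$ satisfies~\eqref{eq:ow}. It is \emph{rigid} if, for each $x$, the law $\Wo(\cdot|x)$ is an extreme point of the convex hull of $\{W(\cdot|x,v):v\in\mcf{V}\}$.
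\end{define}

On an overwritable channel Eve can impose any codeword, so $C_K(\epsilon)=0$ for all $\epsilon<1$. Rigidity says that she cannot imitate silence by mixing attacks that differ from it. Our main result is the following.

\begin{theorem}\label{thm:rigid}
If $W$ is rigid and not overwritable, there is a constant $\gamma$ depending only on $W$ such that for all $b\ge2$,
\[
C_{2^b}\Big(2^{-b+\gamma\sqrt{b\log b}}\Big)=C.
\]
\end{theorem}

Every channel with deterministic $\Wo$ is rigid. For instance, let $Y=X$ when Eve is silent, and let her apply to each letter any map $\mcf{X}\to\mcf{X}$ except for one forbidden constant map. Theorem~\ref{thm:rigid} gives the full rate $\log|\mcf{X}|$.

When attacks cannot remove all of the noise, a simpler code does better. Let
\[
C^+=\min\Big\{I(X';X,V):\ \sum_{x,v}P_{X',X,V}(x',x,v)W(y|x,v)=P(x')\Wo(y|x')\ \text{for all }x',y\Big\}.
\]
The constraint is a simulation condition of the kind used in~\cite{GYS}. Data processing gives $C^+\ge C$.

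\begin{theorem}\label{thm:random}
If $W$ is not overwritable, then for all positive integers $K$ and $r$,
\[
C_K\Big(\frac{3|\mcf{X}|+r}{K}\Big)\ge\min\Big\{C,\ C^+-\frac{\log|\mcf{V}|}{r}\Big\}.
\]
In particular, if $C^+>C$ then $C_K(\gamma/K)=C$ for all $K$, where $\gamma$ depends only on $W$.
\end{theorem}

Suppose that some output letter has probability at least $\omega>0$ under every pair $(x,v)$. Then $W$ is a degraded version of a channel that erases $(X,V)$ with probability $\omega$. Hence $C\le(1-\omega)C^+$, and the last sentence of the theorem applies.

The guessing bound, stated for AMD codes in~\cite{PS}, complements these results:
\begin{equation}\label{eq:guess}
C_K(\epsilon)=0\quad\text{if $W$ is I-overwritable and }\epsilon<1/K.
\end{equation}
So let $W$ be I-overwritable but not overwritable. As $\epsilon\to0$, the least $b$ with $C_{2^b}(\epsilon)=C$ is $(1+o(1))\log(1/\epsilon)$ if $W$ is rigid, and is $\log(1/\epsilon)+O(1)$ if $C^+>C$.

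Consider the example in~\cite{GYS}. There $\Wo$ is binary symmetric with crossover probability $0.1$, and Eve may guess Alice's bit. A right guess flips it, and a wrong guess produces a third output letter. This channel is I-overwritable and not overwritable. The simulation condition forces $X'$ to be a function of $(X,V)$, so $C^+=1$, and $r=4$ is enough. The best forging probability at capacity therefore lies between $1/K$ and $10/K$.

For very small $K$ the answer involves additive combinatorics. Let $q$ be prime. A \emph{tri-colored sum-free set} in $\F_q^n$ is a family of triples $(\alpha_1(m),\alpha_2(m),\alpha_3(m))$ such that $\alpha_1(m)+\alpha_2(m')+\alpha_3(m'')=0$ if and only if $m=m'=m''$. Put
\[
\theta_q=\min_{t>0}\,(1+t+\dots+t^{q-1})\,t^{-(q-1)/3}.
\]
Such a family has at most $3\theta_q^n$ members~\cite[Theorem~4.14]{Blasiak}, and there are families with $\theta_q^{n-o(n)}$ members (\cite[Theorem~2]{KSS}, completed by~\cite{Pebody}).

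\begin{theorem}\label{thm:add}
Let $Y=X+V+Z$ over $\F_q$, where $q$ is prime, $\emptyset=0$, and the noise $Z$ is independent of the inputs and not uniform. Thus $C=\log q-H(Z)$. Let $K\ge2$.
\begin{itemize}
\item[(a)] If $\epsilon<2/K$, then $C_K(\epsilon)\le\min\{C,\log\theta_q\}$.
\item[(b)] Equality holds in (a) for $1/K\le\epsilon<2/K$ if $K=2$, and also if $K=3$ and $q=2$.
\item[(c)] $C_K\big(\lceil\log(K+1)\rceil/K\big)=C$. In particular $C_3(2/3)=C$.
\end{itemize}
\end{theorem}

For $q=2$ we have $\log\theta_2=h_2(1/3)=0.918\ldots$. With~\eqref{eq:guess}, the theorem determines $C_2$ and $C_3$ for every $\epsilon<1$:
\[
C_2(\epsilon)=\begin{cases}0,&\epsilon<\frac12,\\ \min\{C,h_2(\frac13)\},&\frac12\le\epsilon<1,\end{cases}
\qquad
C_3(\epsilon)=\begin{cases}0,&\epsilon<\frac13,\\ \min\{C,h_2(\frac13)\},&\frac13\le\epsilon<\frac23,\\ C,&\frac23\le\epsilon<1.\end{cases}
\]
One coin flip thus reaches capacity exactly when $H(Z)\ge1-h_2(1/3)$. The threshold corresponds to a crossover probability of about $0.0101$.

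\section{Achievability by Shared Blocks}\label{sec:blocks}

This section proves Theorems~\ref{thm:rigid} and~\ref{thm:add}(c). The $K$ words of a message are cut into blocks, and in each block they take only a few distinct values. Eve must treat two words alike on a block that they share. We arrange that two words which are intact so far cannot both be accepted after the same change to a shared block. If many words are accepted, then in every block some of them share a value. This forces Eve to leave that block alone, and the argument moves on to the next block.

\subsection{Construction}

The code has three parts: a header that tells Bob the value of $S$, an outer code that determines the blocks, and an inner code that carries them over the channel.

\begin{lemma}[Header]\label{lem:header}
Let $W$ be not overwritable and fix $K$. There are $K$ words of length $|\mcf{X}|^K\ell_0$, and a decoder into $[K]\cup\{\bad\}$, with the following properties as $\ell_0\to\infty$. Without attack, word $s$ is decoded to $s$ with probability $1-o(1)$. Under any given attack, for all but at most $3|\mcf{X}|$ values of $s$, word $s$ is decoded into $\{s,\bad\}$ with probability $1-o(1)$.
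\end{lemma}

\begin{proof}
By compactness there are a letter $x^*$ and a $\rho>0$ such that, for every $P_V$, some $x$ makes $\sum_vP_V(v)W(\cdot|x,v)$ at least $2\rho$ away from $\Wo(\cdot|x^*)$. Decrease $\rho$ so that distinct laws $\Wo(\cdot|x)$ are more than $2\rho$ apart.

The header has one segment of length $\ell_0$ for each $u\in\mcf{X}^K$. In that segment word $s$ repeats the letter $u_s$. Bob outputs $t$ if, in every segment $u$, the output type is within $\rho$ of $\Wo(\cdot|u_t)$. Since $C>0$, at most one $t$ qualifies. The first property follows from the law of large numbers.

Fix an attack, with type $P_u$ on segment $u$. Write $s\to t$ if, for every $u$, the law $\sum_vP_u(v)W(\cdot|u_s,v)$ is less than $2\rho$ away from $\Wo(\cdot|u_t)$. Unless $s\to t$, Chebyshev's inequality shows that $s$ is decoded to $t$ with probability $o(1)$. Let $B$ be the set of $s$ with $s\to t$ for some $t\ne s$, and choose one such $t(s)$ for each $s\in B$.

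Join $s$ to $t(s)$ when both lie in $B$. No subgraph has more edges than vertices, so this graph is $3$-colorable. If $|B|\ge3|\mcf{X}|$, there is therefore a set $B'\subseteq B$ of size $|\mcf{X}|$ with $t(s)\notin B'$ for all $s\in B'$. Take a $u$ that lists all the letters on $B'$ and equals $x^*$ elsewhere. On this segment the relations $s\to t(s)$, $s\in B'$, contradict the choice of $x^*$ and $\rho$.
\end{proof}

The outer code is built on a linear structure.

\begin{define}
A \emph{schedule} for $K$ outcomes, of length $N$ and dimension $k$ over $\F_p$, consists of partitions $\Pi_1,\dots,\Pi_N$ of $[K]$ into \emph{cells}, and linear forms $\lambda_{s,i}$ on $\F_p^k$ for $s\in[K]$ and $i\in[N]$, such that:
\begin{itemize}
\item[(S1)] if $s$ and $t$ lie in one cell of $\Pi_i$, then $\lambda_{s,i}=\lambda_{t,i}$;
\item[(S2)] if moreover $s\ne t$, this form lies in the span of $\{\lambda_{s,i'},\lambda_{t,i'}:i'<i\}$;
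\item[(S3)] for each $s$, the forms $\lambda_{s,1},\dots,\lambda_{s,N}$ span all linear forms.
\end{itemize}
Call $(K,j,D)$ \emph{feasible} if, for every $\eta>0$, there are $N$ and $k\ge(1-\eta)N$ such that over every prime field there is a schedule with at most $D$ distinct partitions, each having at most $j$ cells.
\end{define}

Thus a shared block is determined by the pasts of any two outcomes that share it, while almost every block is new to each outcome alone.

\begin{lemma}[Schedules]\label{lem:sched}
\begin{itemize}
\item[(i)] $(K,\lceil\log(K+1)\rceil,K!)$ is feasible.
\item[(ii)] If $(K,j,D)$ and $(K',j',D')$ are feasible, so is $(KK',jj',DD')$.
\item[(iii)] For $b\ge2$, some $(2^b,j,D)$ is feasible with $j$ and $\log D$ both at most $2^{O(\sqrt{b\log b})}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Split $[K]$ into the $j=\lceil\log(K+1)\rceil$ intervals $I_l=[2^{l-1},2^l-1]\cap[K]$. Note that $|I_l|\le h$ for every $h\in I_l$. The variables are $z_{\tau,\pi}$, where $\tau\in[T]$ and $\pi$ is a permutation of $[K]$, so $k=T\cdot K!$. Put $z_{\tau,\pi}=0$ for $\tau\notin[T]$. The variable $z_{\tau,\pi}$ will be revealed to the outcomes in the order $\pi(1),\pi(2),\dots$, one per round.

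For $h\in I_l$, an \emph{$h$-orbit} is a class $\mcf{O}$ of permutations under cyclic rotation of the entries in positions $h-|I_l|+1,\dots,h$. Let $\Gamma(h,\mcf{O})$ be the set of these entries. The map $\pi\mapsto\pi(h)$ is a bijection from $\mcf{O}$ to $\Gamma(h,\mcf{O})$. For each $l$ there are $K!$ pairs $(h,\mcf{O})$ with $h\in I_l$. By symmetry, every subset of $[K]$ of size $|I_l|$ occurs equally often as $\Gamma(h,\mcf{O})$. The same is true of the $K!$ sets $\sigma(I_l)$, where $\sigma$ runs over the permutations. So for each $l$ we can match the permutations $\sigma$ bijectively with these pairs in such a way that $\Gamma(h,\mcf{O})=\sigma(I_l)$.

The schedule has rounds $\tau=1,\dots,T+K$, and each round has one slot for each $\sigma$. Thus $k/N=T/(T+K)$, which tends to one with $T$. The partition of slot $(\tau,\sigma)$ is $\{\sigma(I_1),\dots,\sigma(I_j)\}$. Its cell $\sigma(I_l)$ receives the form
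\begin{equation}\label{eq:sum}
\sum_{\pi\in\mcf{O}}z_{\tau-h,\pi},
\end{equation}
where $(h,\mcf{O})$ is the pair matched with $\sigma$ for this $l$. This gives (S1).

Say that an outcome \emph{knows} the span of the forms it has received. We claim that $\pi(h)$ knows $z_{\tau-h,\pi}$ by the end of round $\tau$, for all $h$ and $\pi$. This is trivial for $\tau\le0$, and we use induction on $\tau$. Let $\mcf{O}$ be the $h$-orbit of $\pi$. The outcome $s=\pi(h)$ receives~\eqref{eq:sum} in round $\tau$. For every other $\pi'\in\mcf{O}$ we have $s=\pi'(h')$ with $h'<h$, so $s$ knows $z_{\tau-h,\pi'}$ by round $\tau-h+h'<\tau$. Subtracting these terms proves the claim, and (S3) follows.

We have also seen that each member of a cell knows all terms of~\eqref{eq:sum} beforehand, except possibly the one associated with it. Different members are associated with different terms. This gives (S2).

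(ii) Index the outcomes by pairs $(s,s')$, and the slots by pairs $(i,i')$ in lexicographic order. Use products of cells and the forms $\lambda_{s,i}\otimes\lambda'_{s',i'}$. The ratios $k/N$ multiply, and (S1) and (S3) are clear. Let $(s,s')\ne(t,t')$ share a cell in slot $(i,i')$. If $s=t$, apply (S2) of the second schedule within the slots $(i,\cdot)$. Suppose $s\ne t$. By (S3) of the second schedule, for every $u<i$ the outcome $(s,s')$ already knows $\lambda_{s,u}\otimes\lambda'_{s',i'}$, and $(t,t')$ already knows $\lambda_{t,u}\otimes\lambda'_{s',i'}$. Now apply (S2) of the first schedule.

(iii) Let $b_0=\lceil\sqrt{b\log b}\,\rceil$, and write $b$ as a sum of $L=\lceil b/b_0\rceil$ positive integers, each at most $b_0$. Parts (i) and (ii) give $j\le(b_0+1)^L$ and $\log D\le Lb_02^{b_0}$.
\end{proof}

Now let $\mcf{A}=\F_p^d$. Applying the forms coordinatewise, each $m\in\mcf{A}^k$ gives $K$ words
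\[
w_s(m)=(\lambda_{s,1}(m),\dots,\lambda_{s,N}(m))\in\mcf{A}^N.
\]
Each map $w_s$ is injective by (S3). The relations in (S2) involve two words, whereas Bob sees only one. Behrend's argument lets him enforce them at almost no cost in rate.

\begin{lemma}[Outer code]\label{lem:outer}
Let $(K,j,D)$ be feasible and $\eta>0$. There are a prime $p$ and a corresponding schedule such that, for all large $d$, some $\mcf{M}\subseteq\mcf{A}^k$ with $|\mcf{M}|\ge|\mcf{A}|^{(1-2\eta)N}$ has the following property. Let $m,m',m''\in\mcf{M}$, and let $s\ne t$ share a cell of $\Pi_i$. Suppose that, before slot $i$, the word $w_s(m')$ agrees with $w_s(m)$ and the word $w_t(m'')$ agrees with $w_t(m)$. If $\lambda_{s,i}(m')=\lambda_{t,i}(m'')$, then this value equals $\lambda_{s,i}(m)$.
\end{lemma}

\begin{proof}
Take $k\ge(1-\eta)N$ and $\log p>K^2/\eta$. For each $(i,s,t)$ as in the statement, use (S2) to write $\lambda_{s,i}=\alpha+\beta$, where $\alpha$ is a combination of earlier forms of $s$ and $\beta$ is a combination of earlier forms of $t$. View the elements of $\mcf{A}$ as integer vectors in $\{0,\dots,p-1\}^d$. Over the integers,
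\[
\alpha(m)+\beta(m)=\lambda_{s,i}(m)+p\kappa,\qquad \|\alpha(m)-\beta(m)\|_2^2=\xi,
\]
for some $\kappa\in\{0,1\}^d$ and some integer $0\le\xi<dp^2$. Let $\mcf{M}$ be a largest set on which $(\kappa,\xi)$ is constant for each $(i,s,t)$. Then
\[
|\mcf{M}|\ge p^{dk}(2^ddp^2)^{-NK^2}\ge|\mcf{A}|^{(1-2\eta)N}
\]
for large $d$.

Given $m,m',m''$ as in the statement, put $y=\lambda_{s,i}(m')+p\kappa$. Then $y=\alpha(m')+\beta(m')=\alpha(m'')+\beta(m'')$. Since $\alpha(m')=\alpha(m)$ and $\beta(m'')=\beta(m)$, the point $y$ is at Euclidean distance $\sqrt\xi$ from both $2\alpha(m)$ and $2\beta(m)$. These two points are $2\sqrt\xi$ apart. So $y$ is their midpoint $\alpha(m)+\beta(m)=\lambda_{s,i}(m)+p\kappa$.
\end{proof}

On a general channel, an attack can spare one input word and alter another. We therefore give each block value $Q$ different encodings, called \emph{colors}, which together test every letter in use at every position. Put $Q=\lceil1/\min_{x:P(x)>0}P(x)\rceil$. For inputs $(\bx,\bv)$ of length $\ell$, call the output $\by$ \emph{regular} if $|\Delta(\bx,\by)-\bar\Delta(\bx,\bx,\bv)|\le\delta_\ell$. By (F1), outputs are regular with probability $1-o(1)$.

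\begin{lemma}[Inner code]\label{lem:inner}
Let $W$ be rigid, $0<R_0<C$ and $\ell=\lceil(\log|\mcf{A}|)/R_0\rceil$. For large $|\mcf{A}|$ there are encoders $g_c:\mcf{A}\to\mcf{X}^\ell$ and decoders $\psi_c:\mcf{Y}^\ell\to\mcf{A}\cup\{\bad\}$, for $c\in[Q]$, with maximal error $o(1)$ over $\Wo$ and the following property. Fix $\bv$ and $a\in\mcf{A}$, and suppose that for every $c$ some regular output for $(g_c(a),\bv)$ is decoded by $\psi_c$ to $a$. Then for all $c$ and $a'$, every regular output for $(g_c(a'),\bv)$ is decoded by $\psi_c$ into $\{a',\bad\}$.
\end{lemma}

\begin{proof}
Divide $[0,1)$ into half-open intervals of lengths $P(x)$. For each of $2|\mcf{A}|$ labels $a$ and each position, draw an independent uniform $\vartheta\in[0,1)$. At this position $g_c(a)$ has the letter whose interval contains $\vartheta+c/Q$ modulo one. Each $g_c$ is then an i.i.d.\ $P$ random code. At each position, the words $g_1(a),\dots,g_Q(a)$ show every letter in the support of $P$.

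Take $\delta$ from (F2). Let $\psi_c(\by)=a$ if $\Delta(g_c(a),\by)\le2\delta_\ell$ and all other words of $g_c$ have $\Delta>\delta$. If there is no such $a$, let $\psi_c(\by)=\bad$. By (F2), for some realization we can keep $|\mcf{A}|$ labels all of whose words are typical and have error $o(1)$.

Fix $\bv$, and let $\nu(\bx)$ be the fraction of positions at which $W(\cdot|x_i,v_i)\ne\Wo(\cdot|x_i)$. By rigidity and separation there are a $\rho>0$ and functions $F_x:\mcf{Y}\to[-1,1]$, depending only on $W$, such that
\[
\sum_yF_x(y)\big(W(y|x,v)-\Wo(y|x)\big)\ge\rho\quad\text{whenever }W(\cdot|x,v)\ne\Wo(\cdot|x).
\]
For typical $\bx$, the quantity $\bar\Delta(\bx,\bx,\bv)$ is within $\delta_\ell$ of
\[
\sum_{x,y}\Big|\frac1\ell\sum_{i:x_i=x}\big(W(y|x,v_i)-\Wo(y|x)\big)\Big|.
\]
Testing against $F_x(y)$ for the lower bound, and using the triangle inequality for the upper bound, we get
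\[
\rho\,\nu(\bx)-\delta_\ell\le\bar\Delta(\bx,\bx,\bv)\le2\nu(\bx)+\delta_\ell.
\]
The hypothesis on $a$ gives $\bar\Delta(g_c(a),g_c(a),\bv)\le3\delta_\ell$, so $\nu(g_c(a))\le4\delta_\ell/\rho$ for every $c$. These $Q$ words show every letter in use at every position. Hence every word $\bx$ of the codes has $\nu(\bx)\le4Q\delta_\ell/\rho$. A regular output for $(g_c(a'),\bv)$ therefore has $\Delta=O(\delta_\ell)$ with $g_c(a')$. For large $\ell$ this is below $\delta$, which prevents $\psi_c$ from returning any other label.
\end{proof}

It remains to assign colors to outcomes. For each distinct partition $\Pi$ of the schedule we choose a coloring $\chi_\Pi:[K]\to[Q]$. A \emph{class} of $\Pi$ consists of the outcomes with a given cell and a given color. A set $U\subseteq[K]$ \emph{secures} $\Pi$ if, in some cell, each of the $Q$ classes contains at least two members of $U$. Put
\[
\mu=\lceil2Q\ln(2QD)\rceil,\qquad r=\lfloor4jQ\ln K\rfloor+1.
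\]

\begin{lemma}[Colorings]\label{lem:color}
The colorings can be chosen so that every set of $2j\mu$ outcomes secures all but fewer than $r$ of the distinct partitions.
\end{lemma}

\begin{proof}
Choose all colors independently and uniformly. A set of size $2j\mu$ has at least $2\mu$ members in some cell of $\Pi$. Split $2\mu$ of them into two halves. If both halves contain every color, then $\Pi$ is secured. This fails with probability at most $2Qe^{-\mu/Q}$, independently for distinct partitions. So the probability that some set fails for some $r$ partitions is at most
\[
K^{2j\mu}\big(2QDe^{-\mu/Q}\big)^r\le K^{2j\mu}e^{-r\mu/(2Q)}<1.\qedhere
\]
\end{proof}

We can now give the code for Theorem~\ref{thm:rigid}. Take $(K,j,D)$ from Lemma~\ref{lem:sched}(iii), fix $\eta>0$ and $0<R_0<C$, and take $\mcf{M}$ from Lemma~\ref{lem:outer}. Given $m$ and $S=s$, Alice sends header word $s$ with $\ell_0=\lceil\sqrt\ell\,\rceil$. She then sends the blocks
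\[
g_{\chi_{\Pi_i}(s)}\big(\lambda_{s,i}(m)\big),\qquad i=1,\dots,N.
\]
Bob decodes the header to some $\hat s$ and decodes block $i$ with the decoder of color $\chi_{\Pi_i}(\hat s)$. If the result is $w_{\hat s}(\hat m)$ for some $\hat m\in\mcf{M}$, he outputs $\hat m$. In all other cases he outputs $\bad$.

\subsection{Reliability under no attack}

Let $d\to\infty$ with $K$, $N$ and $p$ fixed. The header and each of the $N$ blocks are decoded correctly with probability $1-o(1)$, so $\epsilon_1\to0$. The rate is at least $(1-2\eta)R_0-o(1)$. The ratio of the lengths for consecutive $d$ tends to one, so padding gives codes of all large lengths with the same limiting rate. The choice of $\eta$ and $R_0$ brings this rate arbitrarily close to $C$.

\subsection{Detection}

\emph{Theorem~\ref{thm:rigid}.} Fix $m$ and $\bv$. We run the transmissions for all $K$ outcomes on one probability space. For each block and each input word used in it, draw one channel output, and give this output to every outcome that uses that word. Each outcome then sees the correct channel law. With probability $1-o(1)$ all of these at most $KN$ outputs are regular, and we assume that they are.

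Let $U$ be the set of outcomes $s$ for which Bob, given $\hat s=s$, would accept a message other than $m$. Let $U_i$ consist of the members of $U$ whose first $i$ blocks are decoded correctly. Then
\[
U=U_0\supseteq U_1\supseteq\dots\supseteq U_N=\emptyset.
\]
Call the members of $U_{i-1}\setminus U_i$ \emph{lost} at block $i$. We make two observations.

First, suppose that two members of $U_{i-1}$ lie in one class of $\Pi_i$. They send the same word in block $i$, receive the same output and use the same decoder. Both lead to accepted messages, so Lemma~\ref{lem:outer} shows that the decoded value is correct. Thus an outcome can be lost only if it is the last remaining member of its class. Each distinct partition therefore accounts for at most $jQ$ losses in total, however many blocks use it.

Second, suppose that $U_{i-1}$ secures $\Pi_i$. By the first observation, the value of some cell is decoded correctly in all $Q$ colors. By Lemma~\ref{lem:inner}, for every outcome block $i$ is decoded correctly or to $\bad$. The latter is impossible for members of $U$, so nothing is lost at block $i$.

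Now suppose that $|U|\ge2j\mu$, and let $i$ be the last index with $|U_{i-1}|\ge2j\mu$. A subset of $U_{i-1}$ of size $2j\mu$ is contained in all of $U_0,\dots,U_{i-1}$. By Lemma~\ref{lem:color} and the second observation, the losses at blocks $1,\dots,i$ come from fewer than $r$ distinct partitions. By the first observation there are at most $rjQ$ such losses. Since $|U_i|<2j\mu$, we have $|U|\le2j\mu+rjQ$. This bound is also true if $|U|<2j\mu$.

A forgery requires $S\in U$ or a header decoded to a wrong outcome. By Lemma~\ref{lem:header},
\[
\epsilon_2\le\frac{3|\mcf{X}|+2j\mu+rjQ}{K}+o(1).
\]
The numerator does not depend on $\eta$ or $R_0$. By Lemma~\ref{lem:sched}(iii) it is at most $2^{\gamma\sqrt{b\log b}}$, for a $\gamma$ depending only on $W$. This proves Theorem~\ref{thm:rigid}.

\emph{Theorem~\ref{thm:add}(c).} On an additive channel no colors are needed. Use Lemma~\ref{lem:outer} with the schedule of Lemma~\ref{lem:sched}(i), so that $j=\lceil\log(K+1)\rceil\ge2$. Embed $\mcf{A}$ in $\F_q^{k_0}$ in any way, where $k_0=\lceil\log_q|\mcf{A}|\rceil$. Alice forms
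\[
u=(e_s,w_s(m))\in\F_q^{K+Nk_0}
\]
and sends $Gu$, where $G$ generates a linear code of rate $R_0<C$. Linear codes with syndrome decoding achieve the capacity of an additive noise channel over $\F_q$~\cite{Gallager}, and the decoder satisfies $\psi(Gu+\mathbf{z})=u+\psi(\mathbf{z})$. Bob thus obtains $u+E$, where $E=\psi(\bv+\mathbf{Z})$ is independent of $S$. He outputs $\hat m$ if this vector equals $(e_{\hat s},w_{\hat s}(\hat m))$ for some $\hat s$ and some $\hat m\in\mcf{M}$. Without attack, $E=0$ with probability $1-o(1)$. The rate is again at least $(1-2\eta)R_0-o(1)$.

Condition on $E=(E_0,E_1,\dots,E_N)$. We claim that at most $j$ outcomes lead to a forgery. If $E_0\ne0$, then $e_s+E_0$ is a unit vector for at most two values of $s$. Suppose that $E_0=0$ and that more than $j$ outcomes lead to acceptance. For each $i$, two of them share a cell of $\Pi_i$. If $E_1=\dots=E_{i-1}=0$, then Lemma~\ref{lem:outer} applied to these two gives $E_i=0$. By induction $E=0$, and there is no forgery. Hence $\epsilon_2\le j/K$.

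\section{Achievability by Random Coding}

This section proves Theorems~\ref{thm:random} and~\ref{thm:add}(b).

\subsection{Construction}

Let $|\mcf{M}|=\lceil2^{nR}\rceil$ with $R>0$. We draw words $\bx_s(m)$, for $s\in[K]$ and $m\in\mcf{M}$, from one of two ensembles.

For Theorem~\ref{thm:random}, let $R<\min\{C,C^+-(\log|\mcf{V}|)/r\}$, and draw all words independently, each i.i.d.\ $P$.

For Theorem~\ref{thm:add}(b), take $P$ uniform and $R<\min\{C,\log\theta_q\}$. Let $k=\lfloor\kappa n\rfloor$, where $R/\log\theta_q<\kappa<1$. For large $n$ there is a tri-colored sum-free set in $\F_q^{k-K}$ indexed by $\mcf{M}$. Put
\[
a_s(m)=\big(e_s,(-1)^s\alpha_s(m)\big)\in\F_q^k,\qquad \bx_s(m)=Ga_s(m),
\]
where $G$ is a uniformly random $n\times k$ matrix. Any two of the vectors $a_s(m)$ are linearly independent, so the words are uniform and pairwise independent. Moreover, for $s\ne t$,
\begin{equation}\label{eq:diff}
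a_s(m)-a_t(m)=a_{s'}(m')-a_{t'}(m'')\quad\Longrightarrow\quad m=m'=m''.
\end{equation}
Indeed, the first $K$ coordinates force $(s',t')=(s,t)$, or else $q=2$ and $(s',t')=(t,s)$. In the second case exchange the names of $m'$ and $m''$. Since $K=2$ or $q=2$, the other coordinates then give
\[
\alpha_s(m')+\alpha_t(m'')=\alpha_s(m)+\alpha_t(m)=-\alpha_u(m),
\]
where $\{s,t,u\}=\{1,2,3\}$. The sum-free property gives~\eqref{eq:diff}.

In both ensembles, let $\mcf{D}_{m,s}$ be the set of $\by$ for which $(m,s)$ is the only pair with $\Delta(\bx_s(m),\by)\le2\delta_n$. Alice sends $\bx_S(m)$. Bob outputs $m$ on $\mcf{D}_{m,s}$, and outputs $\bad$ outside these sets. For Theorem~\ref{thm:random}, Alice also sends the header of Lemma~\ref{lem:header} with $\ell_0=\lceil\sqrt n\,\rceil$, and Bob accepts on $\mcf{D}_{m,s}$ only if the header is decoded to $s$. When we discard a message below, Bob outputs $\bad$ on its decoding sets.

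\subsection{Reliability under no attack}

By (F2) and Markov's inequality, there is a sequence $\zeta_n\to0$ with the following property. For each $m$, with probability $1-o(1)$ over the codebook, every word $\bx_s(m)$ sent over $\Wo$ lands in $\mcf{D}_{m,s}$ with probability at least $1-\zeta_n$. Call such a message \emph{reliable}. We will keep only reliable messages, so $\epsilon_1\to0$.

\subsection{Detection}

Say that $(\bx,\bv)$ \emph{aims at} $\bx'$ if $\bar\Delta(\bx',\bx,\bv)\le3\delta_n$. We first show that, after a slight thinning of the code, Eve succeeds only by aiming. Random thinning is used for a similar purpose in~\cite{AWGN}.

\begin{lemma}\label{lem:thin}
Fix a codebook and a set $\mcf{M}_1$ containing at least half of the messages. For large $n$ there is a set $\mcf{M}_2\subseteq\mcf{M}_1$ with $|\mcf{M}_2|\ge|\mcf{M}_1|/(2n)$ and the following property. For every $(\bx,\bv)$, the sets $\mcf{D}_{m,s}$ such that $m\in\mcf{M}_2$ and $(\bx,\bv)$ does not aim at $\bx_s(m)$ have total probability at most $2/n$.
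\end{lemma}

\begin{proof}
Fix $(\bx,\bv)$. Let $p_m$ be the total probability of those sets $\mcf{D}_{m,s}$, $s\in[K]$, at whose words it does not aim. The decoding sets are disjoint, so $\sum_mp_m\le1$. By (F1), $p_m\le n^{-3}$ for large $n$. Keep each message of $\mcf{M}_1$ independently with probability $1/n$. The sum of $n^3p_m$ over the kept messages is a sum of independent variables in $[0,1]$, with mean at most $n^2$. By Chernoff's bound it exceeds $2n^2$ with probability at most $e^{-n^2/3}$. There are only $(|\mcf{X}||\mcf{V}|)^n$ pairs $(\bx,\bv)$, and enough messages are kept with probability $1-o(1)$.
\end{proof}

\emph{Theorem~\ref{thm:random}.} For fixed $(\bx,\bv)$, an independent i.i.d.\ word has a given joint type with $(\bx,\bv)$ with probability at most $2^{-nI(X';X,V)}$, where the information is computed under that type~\cite{CK}. There are polynomially many types. By compactness and continuity, $(\bx,\bv)$ therefore aims at such a word with probability at most $2^{-n(C^+-o(1))}$.

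Call $s$ \emph{exposed} for $(m,\bv)$ if $(\bx_s(m),\bv)$ aims at $\bx_s(m')$ for some $m'\ne m$. For fixed $(m,\bv)$ these events are independent across $s$, and each has probability at most $2^{-n(C^+-R-o(1))}$. For fixed $m$, the probability that some $\bv$ exposes $r$ outcomes is thus at most
\[
|\mcf{V}|^n\,2^K\,2^{-nr(C^+-R-o(1))}=o(1).
\]
Hence in some codebook at least half of the messages are reliable and have fewer than $r$ exposed outcomes for every $\bv$. Apply Lemma~\ref{lem:thin} to these messages and keep only $\mcf{M}_2$. If $S$ is neither exposed nor one of the exceptions in Lemma~\ref{lem:header}, a forgery has probability $o(1)$. So $\epsilon_2\le(3|\mcf{X}|+r)/K+o(1)$, at rate $R-o(1)$. Padding covers the lengths skipped because of the header.

\emph{Theorem~\ref{thm:add}(b).} Since $\kappa<1$, a union bound gives a $\beta>0$ such that, with probability $1-o(1)$, the matrix $G$ maps every nonzero vector to a word of Hamming weight at least $\beta n$. Fix such a $G$ for which at least half of the messages are reliable. Apply Lemma~\ref{lem:thin} to these messages and keep only $\mcf{M}_2$.

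If $(\bx,\bv)$ aims at $\bx'$, then $\bx+\bv-\bx'$ has weight $o(n)$. To see this, let $E$ be distributed as the type of $\bx+\bv-\bx'$, independently of $Z$. Grouping the terms of $\bar\Delta$ by the value of $y-x'$ shows that the laws of $E+Z$ and $Z$ are within $3\delta_n$. Since $Z$ is not uniform, some nontrivial additive character $\chi$ has $\mathbb{E}\chi(Z)\ne0$. It follows that $\mathbb{E}\chi(E)=1+O(\delta_n)$. As $q$ is prime, $\operatorname{Re}\chi(e)<1$ for every $e\ne0$. Thus $\Pr\{E\ne0\}=O(\delta_n)$.

Now let $s\ne t$, and suppose that $(\bx_s(m),\bv)$ aims at $\bx_{s'}(m')$ while $(\bx_t(m),\bv)$ aims at $\bx_{t'}(m'')$. Subtraction cancels $\bv$ and shows that
\[
G\big(a_s(m)-a_t(m)-a_{s'}(m')+a_{t'}(m'')\big)
\]
has weight $o(n)$. For large $n$ the vector in parentheses must vanish, so $m'=m''=m$ by~\eqref{eq:diff}. Hence, for each $(m,\bv)$, at most one outcome aims at a word of another message. This gives $\epsilon_2\le1/K+2/n$, at rate $R-o(1)$.

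\section{Converse}

In any code, each word $f(m,s)$ sent over $\Wo$ is decoded to $m$ with probability at least $1-K\epsilon_1$.

To prove~\eqref{eq:guess}, take two messages $m\ne m'$. Eve guesses that $S=1$ and uses~\eqref{eq:ow}, letter by letter, to convert $f(m,1)$ into $f(m',1)$. This random attack succeeds with probability at least $(1-K\epsilon_1)/K$, and therefore so does some fixed $\bv$.

To prove Theorem~\ref{thm:add}(a), take $n$ so large that $K\epsilon_1<1/2$ and $\epsilon_2<2(1-K\epsilon_1)/K$. Words of distinct messages are then distinct. We claim that the triples
\[
\big(f(m,1),\ -f(m,2),\ f(m,2)-f(m,1)\big),\qquad m\in\mcf{M},
\]
form a tri-colored sum-free set. Each triple sums to zero. Suppose that the first entry for $m'$, the second for $m''$ and the third for $m$ sum to zero. Then
\[
\bv:=f(m',1)-f(m,1)=f(m'',2)-f(m,2).
\]
If $\bv\ne0$, then $m'$ and $m''$ both differ from $m$. The attack $\bv$ on message $m$ would then succeed with probability at least $2(1-K\epsilon_1)/K$, which is impossible. So $\bv=0$ and $m'=m''=m$, proving the claim. Hence $|\mcf{M}|\le3\theta_q^n$. Together with $C_K(\epsilon)\le C$, this proves part (a).

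Both converses also hold when the errors are averaged over messages. By Markov's inequality a constant fraction of the messages satisfy the maximal criteria with a slightly larger $\epsilon$, and the others can be discarded.

\section{Discussion}

Our results do not decide whether boundedly many flips reach capacity on every non-overwritable channel. The remaining channels are not rigid and have $C^+=C$. This happens, for example, when Eve can switch off the channel noise and replace it with noise of her own. For such channels Theorem~\ref{thm:random} shows that $\log\frac1\epsilon+\log\frac1{C-R}+O(1)$ flips suffice at rate $R<C$. We do not know whether the second term is ever necessary.

For the noiseless binary additive channel and $K\ge2$, Theorem~\ref{thm:add} places the best forging probability at capacity between $2/K$ and $\lceil\log(K+1)\rceil/K$. These bounds agree for $K\le3$, and we leave the exact value open for larger $K$. Finally, the codes of Section~\ref{sec:blocks} need block lengths that grow very quickly with $K$. It would be useful to know how short a code can be while still using so few coin flips.

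\end{document}
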